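# WHEN CREDIT CAN REPLACE STORAGE IN SMART-GRID POWERED MIMO DOWNLINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-averaged energy cost budget lets a base station run up unlimited debt. Here the debt is capped by a credit line $W$, and the least throughput loss of online control is found to leading order for a multi-input multi-output (MIMO) downlink with battery capacity $C$. The analysis assumes i.i.d. inputs, continuously distributed fading, a binding budget that covers idle operation, and explicit nondegeneracy conditions. The outcome depends on the tariff at one break-even price $p$. If the tariff has an atom at $p$ through which the battery can be steered both ways, the loss is asymptotic to an explicit constant over $(W+pC)^2$. A battery logarithmic in $W$ then suffices, and the threshold coefficient is determined. If the tariff has no atom and a finite weighted density at $p$, the loss has order $W^{-2}+C^{-2}$. Its exact asymptotics are given by a variational formula, which is solved when that density vanishes.

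***Index Terms***— MIMO broadcast channels, two-way energy trading, coupled queues, resource pooling.

## 1. INTRODUCTION

A base station (BS) that trades with a smart grid can absorb fluctuations by storing energy or by deferring payment. Chen, Chen, Wang, and Giannakis [1] (see also [2]) maximize the MIMO downlink throughput of such a BS under an average cost budget. Their stochastic subgradient controller has optimality gap $O(1/C)$ and runs on two coupled "virtual" queues. One queue is the battery level, and the other is the running debt of the BS. This raises a question: if the debt is limited too, can credit substitute for storage?

Sharper tradeoffs are known in related models. Srivastava and Koksal [3] attain a gap $O((\log C)^2/C^2)$ for a harvesting node, and also treat a data buffer much smaller than the battery. Inverse-square tradeoffs for one queue appear in [4, 5], and the contrast between smooth and polyhedral dual functions in [6]. For one store without a cash limit, [7] shows that atomic and continuous prices can lead to different regret rates. None of these works determines the joint loss from two finite buffers linked by a market.

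We find this loss, including its leading constant, under assumptions (A1)–(A3) below and the nondegeneracy conditions in the theorems. With a suitable price atom, the two buffers act as one despite the bid-ask spread, and credit replaces all but a logarithmic battery (Theorem 1). With a finite price density, the battery causes a loss of order $C^{-2}$ that no credit removes (Theorem 2). In both regimes the $O(1/C)$ gap of [1] is improved, and the converses hold for all causal controllers.

Several ideas are borrowed. The tangent drift and the factor $\pi^2$ come from optimally confining a scalar Brownian motion [8]. Pooling with logarithmic safety stocks originates in heavy-traffic scheduling [9, 10], and cash plus inventory value serves as a state in [11]. The variational constant is an anisotropic analogue of the ergodic constant of Lasry and Lions [12].

Section 2 gives the model, and Section 3 the controller and the results. Section 4 works out examples, and Section 5 concludes. Proofs are in Section 6.

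## 2. SYSTEM MODELING

The model is that of [1], with a credit line added. Slot indices are dropped when no confusion arises, and logarithms are natural.

### 2.1. MIMO Downlink Channels

A BS with $N_t$ antennas serves $K$ users with channels $\mathcal H=\{H_k\}$ and weights $\omega_1\ge\dots\ge\omega_K>\omega_{K+1}=0$. By [1, Lemma 1], the largest weighted sum rate at transmit power $x\ge 0$ is the strictly concave, increasing function

$$R(x)=\max_{Q_k\succeq0,\ \sum_k\operatorname{tr}Q_k=x}\ \sum_{k=1}^K(\omega_k-\omega_{k+1})\log\Big|I+\sum_{i\le k}H_i^\dagger Q_iH_i\Big|.\tag{1}$$

Power is limited to $[0,\bar P]$. The power demanded at a shadow price $q>0$ is $X(q):=\arg\max_{x\in[0,\bar P]}[R(x)-qx]$.

### 2.2. Smart Grid Operations

In slot $t$ the BS harvests $E_t$ and spends $P_c$ on its circuits. Put $n_t:=E_t-P_c$. The battery obeys $C_{t+1}=C_t+b_t\in[0,C]$, where $b_t\in[b^{\min},b^{\max}]$ and $b^{\min}<0<b^{\max}$. With buying price $\alpha_t$ and selling price $\beta_t$, the slot costs $G_t=g_t(x_t+b_t-n_t)$, where $g_t(z):=\max\{\alpha_tz,\beta_tz\}$.

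The budget is $G^{\max}$ per slot, and the debt must satisfy

$$O_{t+1}=[O_t+G_t-G^{\max}]^+\le W.\tag{2}$$

This recursion is that of $\hat\lambda_1^t/\mu$ in [1, eq. (14)]. We write $W=\infty$ for the average constraint $\limsup_T T^{-1}\sum_{t<T}\mathbb EG_t\le G^{\max}$. We assume the following throughout.

**(A1)** The inputs $\xi_t=(\mathcal H_t,E_t,\alpha_t,\beta_t)$ are i.i.d., $E$ is bounded, and $0<\beta^{\min}\le\beta<\alpha\le\alpha^{\max}$. Given $(E,\alpha,\beta)$, the channels have a joint density. Also $\mathbb E[R(\bar P)^2]<\infty$.

**(A2)** Idling is affordable: $g(-n)\le G^{\max}-\delta$ almost surely (a.s.), for some $\delta>0$.

Rayleigh fading is allowed, since no uniform bound on $R'(0)$ is required.

## 3. DYNAMIC RESOURCE ALLOCATION

A causal controller chooses $(x_t,b_t)$ after seeing $\xi_0,\dots,\xi_t$. Over all feasible causal controllers, define

$$R^*(W,C):=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb ER_t(x_t).\tag{3}$$

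### 3.1. Reformulation and Relaxation

Removing both buffer limits gives the relaxation [1, eq. (9)]:

$$\tilde R^*:=\max\{\mathbb ER(x):\ \mathbb EG\le G^{\max},\ \mathbb Eb=0\}.\tag{4}$$

We study the gap $\Delta(W,C):=\tilde R^*-R^*(W,C)$ under one more standing assumption.

**(A3)** The budget binds: $\tilde R^*<\mathbb ER(\bar P)$.

Let $M_t:=W-O_t$ be the unused credit. Allowing credit to be discarded does not change (3). The state $s_t=(M_t,C_t)$ then lies in $\mathcal S:=[0,W]\times[0,C]$. Its increment $a=(m,b)$ is chosen from a set $\mathcal A$ and earns a rate $r(a)$, where

$$\begin{aligned}\mathcal A&:=\{(m,b):\ b^{\min}\le b\le b^{\max},\ -B\le m\le G^{\max}-g(b-n)\},\\ r(a)&:=R\big(\min\{\bar P,\ n-b+g^{-1}(G^{\max}-m)\}\big).\end{aligned}$$

The constant $B$ exceeds all possible values of $|b|$ and $|G^{\max}-G|$. The set $\mathcal A$ is compact and convex, and $r$ is continuous and concave.

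By (A2), there is a constant $\rho>0$ with $[-\rho,\rho]^2\subset\mathcal A\subset[-B,B]^2$. Any state can thus be reached from any other in finitely many slots. Hence $\Delta$ is independent of the initial state and nonincreasing in $W$ and $C$.

### 3.2. Dual Characterization

For $\lambda\in\mathbb R^2$, let

$$d(\lambda):=\max_{a\in\mathcal A}[r(a)+\lambda^\top a],\qquad D(\lambda):=\mathbb Ed(\lambda).\tag{5}$$

Since $D(\lambda)\ge\rho\|\lambda\|_1$, we can fix a minimizer $\lambda^*$. Define

$$\ell(a):=d(\lambda^*)-r(a)-\lambda^{*\top}a\ge0,\qquad \Phi(v):=D(\lambda^*+v)-D(\lambda^*),$$

and $\bar\ell:=\mathbb E\max_{\mathcal A}\ell<\infty$. These definitions give

$$\mathbb E\min_{a\in\mathcal A}[\ell(a)+v^\top a]=-\Phi(-v).\tag{6}$$

The regularity needed below follows from the log-determinant structure of (1).

**Lemma 1** *For $0<q<q'$, we have $0\le X(q)-X(q')\le\omega_1N_t(1/q-1/q')$. The product $qX(q)$ is decreasing wherever $0<X<\bar P$. For fixed $q>0$ and $x_0\in\mathbb R$, both $\min\{X,x_0\}$ and $\max\{X,x_0\}$ are differentiable at $q$ for Lebesgue-almost every $\mathcal H$.*

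Write $S(q):=n-X(q)$, and let $\langle\cdot\rangle$ denote projection onto $[b^{\min},b^{\max}]$.

**Lemma 2** *We have $D(\lambda^*)=\tilde R^*$ and $\lambda_1^*,\lambda_2^*>0$. Some selection of maximizers of (5) at $\lambda^*$ has mean zero. For $\lambda_1,\lambda_2>0$, let $z=\lambda_2/\lambda_1$, let $\hat z$ be its projection onto $[\beta,\alpha]$, and set*

$$b^0=\langle S(\lambda_1\hat z)\rangle,\qquad m^0=G^{\max}+\beta[S(\lambda_1\beta)-b^{\max}]^+-\alpha[b^{\min}-S(\lambda_1\alpha)]^+.$$

*The maximizers of (5) are the points*

$$a=\big(m^0-\hat z(b-b^0),\ b\big),\qquad b\in\begin{cases}\{b^{\max}\},&z>\alpha,\\ [b^0,b^{\max}],&z=\alpha,\\ \{b^0\},&\beta<z<\alpha,\\ [b^{\min},b^0],&z=\beta,\\ \{b^{\min}\},&z<\beta.\end{cases}\tag{7}$$

Call $p:=\lambda_2^*/\lambda_1^*$ the *break-even price*. On the ray $\lambda=\tau(1,p)$, let $b^-(\tau)\le b^+(\tau)$ be the extreme charges in (7). All maximizers there share one *wealth increment* $y(\tau):=m+pb$. An omitted argument means $\tau=\lambda_1^*$. Lemma 2 gives $\mathbb Ey=0$ and $\mathbb Eb^-\le0\le\mathbb Eb^+$. We distinguish two regimes.

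**Atomic regime:** $\mathbb Eb^-<0<\mathbb Eb^+$. The tariff then has an atom at $p$, and tie-breaking can steer the battery either way. Put $\sigma^2:=\mathbb Ey^2$ and $h:=\mathbb Ey'(\lambda_1^*)$.

**Non-atomic regime:** $\mathbb P(p\in\{\alpha,\beta\})=0$, and, with $b^\circ:=\langle S(\lambda_2^*)\rangle$, the nondecreasing function

$$\Gamma(z):=\mathbb E\big[(b^{\max}-b^\circ)\mathbf 1\{\alpha<z\}-(b^\circ-b^{\min})\mathbf 1\{\beta>z\}\big]\tag{8}$$

has a finite derivative $\gamma$ at $p$. Thus $\gamma$ is the price density at $p$, weighted by the available charging rate. The maximizer $a^*$ at $\lambda^*$ is a.s. unique. Put $\Sigma:=\mathbb E[a^*a^{*\top}]$, $h_1:=\mathbb E[\partial m/\partial\lambda_1]$ and $h_2:=\mathbb E[\partial b/\partial\lambda_2]$, where (7) is differentiated at $\lambda^*$.

**Lemma 3** *These derivatives exist a.s. In the atomic regime, $\Phi(v,pv)=hv^2/2+o(v^2)$ for scalar $v$. In the non-atomic regime, $\Phi(v)=v^\top Jv/2+o(\|v\|^2)$, where*

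$$J=\operatorname{diag}(h_1,h_2)+\frac{\gamma}{\lambda_1^*}uu^\top,\qquad u=(-p,1)^\top.\tag{9}$$

By (9), the only cross-curvature between the two multipliers comes from prices at the break-even point.

### 3.3. Pooled Online Control

In the atomic regime, the transmit power can follow total wealth while tie-breaking regulates the battery. For a slope $\kappa\in[0,1/p]$, use the coordinates

$$Y_t:=M_t+pC_t,\qquad Z_t:=C_t-\kappa Y_t.$$

Each changes by at most $B':=(2+p+1/p)B$ per slot. Any pair of changes of size at most $\rho':=\rho/(2+p+1/p)$ is available.

Choose intervals $\mathcal Y,\mathcal Z$ such that $\{Y\in\mathcal Y,Z\in\mathcal Z\}\subset\mathcal S$. Let $Y^c$ be the midpoint of $\mathcal Y$, and let $Z^c\in\mathcal Z$ be a threshold. For $h,\sigma>0$, $\varepsilon\in(0,1/4)$ and $\eta>0$, set

$$A:=\frac{(1+\varepsilon)^2\sigma^2}{h},\qquad k:=\frac{\pi}{(1-2\varepsilon)|\mathcal Y|}.$$

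Let $V'(Y)$ equal $Ak\tan(k(Y-Y^c))$ on the central interval where this lies in $[-\eta,\eta]$. Extend it by $-\eta$ to the left and by $\eta$ to the right.

**Pooled online control (POC):** Steer the state into $\mathcal Y\times\mathcal Z$. Then proceed as follows in each slot.

- **Safeguard.** If $Y_t$ or $Z_t$ is within $B'$ of an end of its interval, move $Y$ toward $Y^c$ and $Z$ toward $Z^c$ by $\rho'$ each (downward at equality).
- **Energy management.** Otherwise apply (7) at $\lambda=\tau(1,p)$, with $\tau=\lambda_1^*-V'(Y_t)$. Take $b^-(\tau)$ if $Z_t\ge Z^c$, and $b^+(\tau)$ if not.
- **Broadcast schedule.** Transmit at rate $r(a_t)$, using the covariance matrices of [1].

### 3.4. Performance Guarantees

For a function $U$ on $\mathcal S$, define

$$\mathcal TU(s):=\mathbb E\min_{a\in\mathcal A,\ s+a\in\mathcal S}[\ell(a)+U(s+a)].$$

Let $\mathcal T_0\le\mathcal T$ be the same operator without the constraint $s+a\in\mathcal S$. Below, $c,c'$ denote positive constants that are independent of $W,C$ and may change from line to line.

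**Lemma 4** *(a) For continuous $U$, we have $\inf_{\mathcal S}(\mathcal TU-U)\le\Delta\le\sup_{\mathcal S}(\mathcal TU-U)$. If $U$ depends only on the battery level, then $\Delta\ge\inf_{[0,C]}(\mathcal T_0U-U)$ also holds for $W=\infty$.*

*(b) For finite $W,C$ and any $\epsilon>0$, some continuous convex $U$ satisfies $\mathcal TU\ge U$ and $|\mathcal TU-U-\Delta|\le\epsilon$. It also satisfies $|U(s)-U(s')|\le\bar\ell$ whenever $\|s-s'\|_\infty\le\rho$.*

**Lemma 5** *Let $\Pi$ be a linear map that a.s. takes a single value $\zeta$ on $\{a:\ell(a)=0\}$. Let $U(s)=f(\Pi s/L)$, where the derivatives of $f$ of orders one to three are bounded on a ball of fixed radius about $\Pi s/L$. As $L\to\infty$,*

$$(\mathcal T_0U-U)(s)=-\Phi(-\nabla U(s))+\frac{\mathbb E[\zeta^\top\nabla^2f(\Pi s/L)\,\zeta]}{2L^2}+o(L^{-2}),$$

*uniformly over all $f$ and $s$ obeying the same bounds.*

These two lemmas supply the converses. The next one bounds the loss of POC.

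**Lemma 6** *Consider the atomic regime with $h,\sigma>0$. Let $\theta_1,\theta_2>0$ satisfy*

$$\mathbb Ee^{\theta_1(b^--\kappa y)}<1,\qquad\mathbb Ee^{-\theta_2(b^+-\kappa y)}<1\tag{10}$$

*for all $\kappa$ in a compact subset of $[0,1/p]$. Fix $\varepsilon$ and a sufficiently small $\eta$. For sufficiently long intervals and a suitable $Z^c$, POC is feasible. Uniformly over these $\kappa$, its gap is at most*

$$\frac{(1+\varepsilon)^3}{(1-2\varepsilon)^2}\frac{\pi^2\sigma^4}{2h|\mathcal Y|^2}+c'e^{-c|\mathcal Y|}+c'\exp\Big(-\frac{|\mathcal Z|}{1/\theta_1+1/\theta_2}\Big).\tag{11}$$

With $1/\infty=0$, define

$$\theta^-:=\sup\{\theta>0:\mathbb Ee^{\theta b^-}<1\},\quad\theta^+:=\sup\{\theta>0:\mathbb Ee^{-\theta b^+}<1\},\quad\vartheta:=\frac1{\theta^-}+\frac1{\theta^+}.$$

**Theorem 1** *Assume (A1)–(A3), the atomic regime, and $h,\sigma>0$.*

*(a) If $W,C\to\infty$ with $\min\{W,C\}/\log(W+C)\to\infty$, then*

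$$\Delta(W,C)\sim\frac{\pi^2\sigma^4}{2h\,(W+pC)^2}.\tag{12}$$

*(b) Let $W\to\infty$ and $C/\log W\to\phi\in(0,\infty)$. If $\phi>2\vartheta$, then (12) still holds. If $\phi<2\vartheta$, then $\Delta(W,C)=W^{-\phi/\vartheta+o(1)}$, so (12) fails.*

Thus $p$ units of credit replace one unit of storage, down to a battery of size $2\vartheta\log W$.

For the non-atomic regime, let $\mathcal Lf:=\frac12\operatorname{tr}(\Sigma\nabla^2f)-\frac12\nabla f^\top J\nabla f$, and define

$$\Lambda(W,C):=\sup_f\ \min_{[0,W]\times[0,C]}\mathcal Lf,\qquad\Lambda_i:=\frac{\pi^2\Sigma_{ii}^2}{2J_{ii}}.\tag{13}$$

The supremum is over functions that are smooth near the closed rectangle.

**Theorem 2** *Assume (A1)–(A3), the non-atomic regime, $J\succ0$, and $\Sigma_{11},\Sigma_{22}>0$.*

*(a) As $\min\{W,C\}\to\infty$, we have $\Delta(W,C)\sim\Lambda(W,C)$. Moreover,*

$$\max\Big\{\frac{\Lambda_1}{W^2},\frac{\Lambda_2}{C^2}\Big\}\le\Lambda(W,C)\le\min\Big\{\frac{\Lambda_1}{W^2}+\frac c{C^2},\ \frac c{W^2}+\frac{\Lambda_2}{C^2}\Big\}.\tag{14}$$

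*(b) If $\gamma=0$, then, whatever the value of $\Sigma_{12}$,*

$$\Lambda(W,C)=\frac{\pi^2}{2}\Big(\frac{\Sigma_{11}^2}{h_1W^2}+\frac{\Sigma_{22}^2}{h_2C^2}\Big).\tag{15}$$

*(c) For the average budget of [1], $\Delta(\infty,C)\sim\Lambda_2/C^2$ as $C\to\infty$.*

In this regime, a gap $O(W^{-2})$ requires a battery that grows linearly in $W$.

POC uses the input statistics, whereas the controller of [1] does not. A routine estimation argument shows that the limits above do not depend on this knowledge.

**Proposition 1** *For finite $W,C$, a single feasible controller attains $R^*(W,C)$ for every input law satisfying (A1)–(A3) with given bounds on prices and harvests.*

## 4. ILLUSTRATIVE RESULTS

The first two examples use constant prices and Rayleigh fading independent of $E$.

**Slack charging limits.** Suppose $b^{\min}\le n-\bar P$ and $n\le b^{\max}$ a.s. Let $G^{\max}>0$ satisfy (A2) and $\mathbb En+G^{\max}/\alpha<\bar P$. Choose $q$ with $\mathbb EX(q)=\mathbb En+G^{\max}/\alpha$.

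At $\lambda=(q/\alpha,q)$, formula (7) gives $y=G^{\max}+\alpha S(q)$, which has mean zero. It also gives $\mathbb Eb^-=-G^{\max}/\alpha<0<b^{\max}=b^+$. This point is therefore dual optimal, and the regime is atomic with $p=\alpha$. Lemma 1 gives $\chi:=-\mathbb EX'(q)>0$, and (12) reads

$$\Delta\sim\frac{\pi^2\,[\operatorname{Var}(E-X(q))]^2}{2\chi\,(C+W/\alpha)^2}.$$

The selling price does not appear. For one single-antenna user with unit weight and unit mean channel gain, take $E$ constant, $\bar P=3$ and $q=1/2$. Then $X=[2-|H|^{-2}]^+$, and the gap is about $0.35/(C+W/\alpha)^2$ nats.

**A binding discharge limit.** Keep this single-antenna channel. Set $n=\mathbb E\min\{X(1/2),1\}\approx0.505$, $b^{\min}=n-1$ and $b^{\max}\ge n$, so that $\mathbb E\langle S(1/2)\rangle=0$. Put $G^\circ:=\alpha\,\mathbb E[X(1/2)-1]^+\approx0.148\alpha$.

For budgets slightly below $G^\circ$, we have $\lambda_2^*=1/2$, and $\lambda_1^*$ solves $\alpha\,\mathbb E[X(\alpha\lambda_1^*)-1]^+=G^{\max}$. Hence $\beta<p<\alpha$, and the additive law (15) holds. For budgets slightly above $G^\circ$, we have $p=\alpha$ and $\lambda_2^*<1/2$, so $\mathbb Eb^-<0$ and the pooled law (12) holds. A change of budget alone thus switches between the two laws.

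**Continuous prices.** Suppose the prices are independent of $(\mathcal H,E)$ and have densities $f_\alpha,f_\beta$ that are continuous at $p$. The regime is then non-atomic, with

$$\gamma=f_\alpha(p)(b^{\max}-\mathbb Eb^\circ)+f_\beta(p)(\mathbb Eb^\circ-b^{\min}).$$

This covers the uniform tariff simulated in [1], unless $p$ is an endpoint of a price range.

## 5. CONCLUSIONS

Under the stated assumptions, the tariff at the break-even price decides whether credit can replace storage. A two-sided atom pools the buffers, a zero density makes their losses additive, and a positive finite density leads to (13).

No closed form is claimed for (13) when $\gamma>0$. The theorems do not cover degenerate variances or curvatures, atoms with $\mathbb Eb^-=0$ or $\mathbb Eb^+=0$, atomless tariffs without a finite $\Gamma'(p)$, or the critical case $\phi=2\vartheta$.

## 6. APPENDIX: PROOFS

### 6.1. Proof of Lemma 1

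Let $\nu=\omega_1N_t$, and discard the null case where all channels vanish. The map $|\cdot|^{1/N_t}$ is concave on positive definite matrices. Weighted geometric means and partial maximization preserve concavity, so $F:=e^{R/\nu}$ is concave.

Next, $R(e^z)$ is a maximum of functions $\sum_i c_i\log(1+\mu_ie^z)$ with $c_i,\mu_i\ge0$. At each $z$, the maximizing function is smooth and strictly convex. Hence $R(e^z)$ is strictly convex. Also, $R$ is differentiable, being concave and touched from below by a smooth function at each $x>0$. So $xR'(x)$ is strictly increasing, which proves the claim about $qX(q)$.

For $x<x'$, concavity of $F$ gives

$$\frac{\nu}{R'(x')}=\frac{F(x')}{F'(x')}\ge\frac{F(x)}{F'(x)}+x'-x=\frac\nu{R'(x)}+x'-x.$$

If $x=X(q')<x'=X(q)$, then $R'(x)\le q'$ and $R'(x')\ge q$. The first claim follows.

The same bound holds for the uncapped demand $X^\infty$. Scaling all channels by $\sqrt\varsigma$ turns $X^\infty(q)$ into $X^\infty(q/\varsigma)/\varsigma$, which is differentiable at the given $q$ for almost every $\varsigma$. It equals a given $x_0>0$ only if $\varsigma R'(\varsigma x_0)=q$, and this holds for at most one $\varsigma$. Clipping at $x_0$ or $\bar P$ therefore creates no kink at $q$ for almost every $\varsigma$. Clipping at $x_0\le0$ is trivial. Fubini's theorem in polar coordinates completes the proof. ∎

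### 6.2. Proof of Lemma 2

The subdifferential of an expectation of integrable, finite convex functions consists of the means of measurable subgradient selections [13]. So some selection of maximizers at $\lambda^*$ has mean zero.

This excludes $\lambda_1^*<0$, which would force $m=-B$. The selection is feasible for (4), and weak duality gives $\tilde R^*=D(\lambda^*)$. By (A3), $\lambda^*\ne0$. Then $\lambda_2^*\le0$ would force $b=b^{\min}$, and $\lambda_1^*=0<\lambda_2^*$ would force $b=b^{\max}$. Both contradict the zero mean.

For positive $\lambda$ no credit is discarded, so we maximize $R(x)+\lambda_1[zb-g(x+b-n)]$. For fixed $x$, the optimal $b$ are those in (7), with $\langle n-x\rangle$ in place of $b^0$. The maximized bracket is concave and piecewise linear in $x$. Its successive slopes are $-\beta,-\hat z,-\alpha$, with breaks at $n-b^{\max}$ and $n-b^{\min}$. The unique optimal $x$ thus satisfies

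$$n-x=b^0+[S(\lambda_1\beta)-b^{\max}]^+-[b^{\min}-S(\lambda_1\alpha)]^+,\qquad\langle n-x\rangle=b^0.$$

The net purchase is $(b-b^0)-[S(\lambda_1\beta)-b^{\max}]^++[b^{\min}-S(\lambda_1\alpha)]^+$. Its nonzero terms have the same sign, and they are priced at $\hat z$, $\beta$ and $\alpha$, respectively. This gives (7). ∎

### 6.3. Proof of Lemma 3

By Lemma 1 and (7), $y(\tau)$ and $b^\pm(\tau)$ are Lipschitz near $\lambda_1^*$, uniformly in $\xi$, and a.s. differentiable at $\lambda_1^*$. Since $\Phi(v,pv)=\int_0^v\mathbb Ey(\lambda_1^*+t)\,dt$ and $\mathbb Ey=0$, dominated convergence gives the first expansion.

In the non-atomic regime, let $a(\lambda)$ be the maximizer with $b=b^0$ at ties. Put $\lambda=\lambda^*+v$ and $z=\lambda_2/\lambda_1$. Let $T(z)$ be the random variable averaged in (8), and write

$$a(\lambda)-a^*=[T(z)-T(p)]u+e(v).$$

We claim that $\|e(v)\|\le c\|v\|$ uniformly in $\xi$. If neither indicator in (8) differs between $p$ and $z$, this holds because $m^0,b^0,\hat z$ are uniformly Lipschitz in $\lambda$. Otherwise a price lies between $p$ and $z$. Then $\hat z=p+O(\|v\|)$ and $b^0=b^\circ+O(\|v\|)$ at both multipliers, and (7) again gives the bound.

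For almost every $\xi$, neither indicator changes when $v$ is small. In each of the three strict cases of (7), $m$ depends only on $\lambda_1$, and $b$ only on $\lambda_2$. Lemma 1 and dominated convergence give $\mathbb Ee(v)=\operatorname{diag}(h_1,h_2)v+o(\|v\|)$.

Finally, $z-p=u^\top v/\lambda_1$ and $\mathbb Ea^*=0$. The subgradient $\mathbb Ea(\lambda)$ of $D$ therefore equals $Jv+o(\|v\|)$. Integrating along the segment from $\lambda^*$ to $\lambda$ proves the claim. ∎

### 6.4. Proof of Lemma 4

(a) For finite $W$, the sums $\sum_ta_t$ are bounded, so the gap of a controller is its limiting upper average of $\mathbb E\ell(a_t)$. Every controller satisfies

$$\mathbb E[\ell(a_t)+U(s_{t+1})-U(s_t)]\ge\mathbb E(\mathcal TU-U)(s_t),$$

with equality for the controller that attains the minimum in $\mathcal T$. Summing over $t$ proves both bounds. For $W=\infty$, put $m_t=G^{\max}-G_t$. The limiting lower average of $\mathbb Em_t$ is nonnegative and $\lambda_1^*>0$, so the lower bound persists.

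(b) The operator $\mathcal T$ preserves nonnegative continuous convex functions. Indeed, for each $\xi$ the minimum is convex and lower semicontinuous on a polytope, hence continuous, and dominated convergence applies.

For $\varrho\in(0,1)$, let $U_\varrho$ be the fixed point of the contraction $U\mapsto\mathcal T(\varrho U)$. If $\|s-s'\|_\infty\le\rho$, the action $s'-s$ gives $U_\varrho(s)\le\bar\ell+U_\varrho(s')$. So the oscillation of $U_\varrho$ is bounded uniformly in $\varrho$.

For $U=\varrho U_\varrho$ we have $\mathcal TU-U=(1-\varrho)U_\varrho\ge0$. The oscillation of this function vanishes as $\varrho\uparrow1$, and (a) completes the proof. ∎

### 6.5. Proof of Lemma 5

Taylor's theorem gives

$$U(s+a)-U(s)=\nabla U^\top a+\frac{(\Pi a)^\top\nabla^2f\,(\Pi a)}{2L^2}+O(L^{-3}).$$

By comparison with a zero of $\ell$, all minimizers of $\ell(a)+U(s+a)$ and of $\ell(a)+\nabla U^\top a$ lie in $\{\ell\le c/L\}$. Let $\iota_L$ be the maximum of $\|\Pi a-\zeta\|$ on that set. It is bounded, and it tends to zero a.s. by compactness. Replacing $\Pi a$ by $\zeta$ in the quadratic term thus changes the expected minimum by $O(L^{-2}\mathbb E\iota_L)=o(L^{-2})$. Now apply (6). ∎

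### 6.6. Proof of Lemma 6

Place $Z^c$ so that

$$\theta_1(\max\mathcal Z-Z^c)=\theta_2(Z^c-\min\mathcal Z)=\frac{|\mathcal Z|}{1/\theta_1+1/\theta_2}.$$

For long intervals, both kinds of slot keep the state in $\mathcal Y\times\mathcal Z$.

By Lemma 3 and its proof, we can fix $\eta<\lambda_1^*/2$ so that $\mathbb Ey(\lambda_1^*-\eta)<0<\mathbb Ey(\lambda_1^*+\eta)$ and, for all $|v|\le\eta$,

$$\Phi(-v,-pv)\ge\frac{hv^2}{2(1+\varepsilon)},\qquad e^{2\eta B'/A}\,\mathbb E[y(\lambda_1^*-v)^2]\le(1+\varepsilon)\sigma^2.$$

We can also require both moments in (10), evaluated at $\lambda_1^*-v$, to be at most $1-c$.

*Ordinary slots.* Let $\psi:=Ak^2+(V')^2/A$. Almost everywhere, $0\le V''\le\psi$, and hence $|\psi'|\le2\eta\psi/A$. Thus $V''\le e^{2\eta B'/A}\psi(Y)$ within distance $B'$ of $Y$. With $v=V'(Y_t)$, identity (6) gives

$$\mathbb E[\ell(a_t)+V(Y_{t+1})-V(Y_t)\mid s_t]\le-\frac{hv^2}{2(1+\varepsilon)}+\frac{(1+\varepsilon)\sigma^2}2\Big(Ak^2+\frac{v^2}A\Big).$$

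The $v^2$ terms cancel, leaving the first term of (11).

*Safeguard slots.* Here the same expectation is at most $\bar\ell+\eta\rho'$. We bound the frequency of these slots by exponential drift, as in [14].

Whenever $Z_t\ge Z^c$, both kinds of slot satisfy $\mathbb E[e^{\theta_1(Z_{t+1}-Z_t)}\mid s_t]\le1-c$. Therefore

$$\mathbb Ee^{\theta_1(Z_{t+1}-Z^c)}\le(1-c)\,\mathbb Ee^{\theta_1(Z_t-Z^c)}+e^{\theta_1B'}.$$

Markov's inequality gives

$$\limsup_t\mathbb P(Z_t\ge\max\mathcal Z-B')\le c'e^{-\theta_1(\max\mathcal Z-Z^c)}.$$

The lower end of $\mathcal Z$ is treated in the same way with $\theta_2$.

Within $\varepsilon|\mathcal Y|$ of either end of $\mathcal Y$, we have $|V'|=\eta$. There $Y$ has bounded increments and an inward drift bounded away from zero. The same argument, with a small fixed exponent, bounds the remaining frequency by $c'e^{-c|\mathcal Y|}$. Summing over $t$ proves (11). ∎

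### 6.7. Proof of Theorem 1

Let $N=W+pC$. For $k_0\in(0,\pi)$, the function $f(z)=-(\sigma^2/h)\log\cos(k_0(z-\frac12))$ is smooth near $[0,1]$ and satisfies

$$\tfrac12\sigma^2f''-\tfrac12h(f')^2=\frac{\sigma^4k_0^2}{2h}.$$

Apply Lemmas 3–5 with $\Pi=(1,p)$, $\zeta=y$ and $L=N$, and let $k_0\uparrow\pi$. This gives $\liminf N^2\Delta\ge\pi^2\sigma^4/(2h)$ along every sequence with $N\to\infty$.

(a) Take $\kappa=C/N$, $\mathcal Y=[\varepsilon N,(1-\varepsilon)N]$ and $\mathcal Z=\{Z:|Z|\le\varepsilon\min(C,W/p)\}$. The battery level $CY/N+Z$ lies in $[0,C]$, and the credit $WY/N-pZ$ lies in $[0,W]$.

Since $\mathbb Ey=0$ and $\mathbb Eb^-<0<\mathbb Eb^+$, small $\theta_1,\theta_2$ satisfy (10) for all $\kappa\in[0,1/p]$. The last two terms of (11) are $o(N^{-2})$. Letting $\varepsilon\downarrow0$ proves (12).

(b) Take $\kappa=0$, $\mathcal Y=[pC,W]$ and $\mathcal Z=[0,C]$. Any $\theta_1\in(0,\theta^-)$ and $\theta_2\in(0,\theta^+)$ satisfy (10). So for every $\vartheta'>\vartheta$, the last term of (11) can be made $O(e^{-C/\vartheta'})$. This proves (12) when $\phi>2\vartheta$, and $\Delta\le W^{-\phi/\vartheta+o(1)}$ when $\phi<2\vartheta$.

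For the matching converse, suppose $\theta^-<\infty$ and take $\theta_1>\theta^-$. By convexity, $\mathbb Ee^{\theta_1b^-}>1$. As $\mu\downarrow0$, compactness of $\mathcal A$ gives

$$\min_{a\in\mathcal A}\Big[\frac{\ell(a)}{2\mu}+e^{\theta_1b}-1\Big]\ \uparrow\ e^{\theta_1b^-}-1.$$

By monotone convergence, there are $\mu_0,c>0$ such that

$$\mathbb E\min_{a\in\mathcal A}\big[\tfrac12\ell(a)+\mu(e^{\theta_1b}-1)\big]\ge c\mu\qquad(0<\mu\le\mu_0).$$

The same holds with $e^{-\theta_2b}$ for $\theta_2>\theta^+$.

Let $U(s)=\mu_0[e^{\theta_1(s_2-C)}+e^{-\theta_2s_2}]$, where $s_2$ is the battery level. Omit a term if its threshold $\theta^\mp$ is infinite, and read $1/\theta_i=0$ for it. At least one term remains, since $\vartheta>0$. Adding the inequalities gives $\mathcal T_0U-U\ge cU$ on $\mathcal S$. By Lemma 4,

$$\Delta\ge c\min_{\mathcal S} U\ge c\mu_0\exp\Big(-\frac C{1/\theta_1+1/\theta_2}\Big).$$

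Letting the exponents decrease to their thresholds gives $\Delta\ge W^{-\phi/\vartheta+o(1)}$. ∎

### 6.8. Proof of Theorem 2

*Step 1: properties of $\Lambda$.* By restriction and scaling, $\Lambda$ is nonincreasing and homogeneous of degree $-2$. On $\Omega=[0,w_1]\times[0,w_2]$, let

$$f_i(z)=-\frac{\Sigma_{ii}}{J_{ii}}\log\cos\big(k_i(z_i-w_i/2)\big),\qquad\text{so that}\qquad\mathcal Lf_i=\frac{\Sigma_{ii}^2k_i^2}{2J_{ii}}.$$

Letting $k_i\uparrow\pi/w_i$ gives the lower bound in (14).

For the upper bound, use the density $\varphi(z)=\prod_i(2/w_i)\sin^2(\pi z_i/w_i)$. Let $\Theta$ be any matrix with symmetric part $\Sigma$, and let $\Theta_1,\Theta_2$ be its columns. Integrating by parts and completing the square gives

$$\begin{aligned}\min_\Omega\mathcal Lf\le\int\varphi\,\mathcal Lf&=-\frac12\int\big[(\Theta\nabla\varphi)^\top\nabla f+\varphi\nabla f^\top J\nabla f\big]\\&\le\frac18\int\frac{(\Theta\nabla\varphi)^\top J^{-1}\Theta\nabla\varphi}{\varphi}=\frac{\pi^2}2\sum_i\frac{\Theta_i^\top J^{-1}\Theta_i}{w_i^2}.\end{aligned}$$

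For either $i$, the antisymmetric part of $\Theta$ can be chosen to make $\Theta_i$ equal to $\Sigma_{ii}/J_{ii}$ times column $i$ of $J$. The $i$th term is then $\Lambda_i/w_i^2$, which proves (14).

If $\gamma=0$, then $J$ is diagonal, so $\mathcal L(f_1+f_2)=\mathcal Lf_1+\mathcal Lf_2$. This gives "$\ge$" in (15). For $k_i=\pi/w_i$, the sum $f_1+f_2$ tends to $+\infty$ at $\partial\Omega$. For any admissible $f$, the difference $f-f_1-f_2$ thus has an interior maximum. At that point the gradients agree and the Hessians are ordered, so $\mathcal Lf\le\mathcal L(f_1+f_2)$. This proves (b).

*Step 2: the converse.* Put $\Delta_L:=\Delta(Lw_1,Lw_2)$. Lemmas 3–5 with $\Pi=I$ give $\liminf_L L^2\Delta_L\ge\Lambda(w_1,w_2)$. With coordinate projections and the functions $f_i$, they give

$$\Delta(W,C)\ge\frac{\Lambda_1-o(1)}{W^2},\qquad\Delta(W,C)\ge\frac{\Lambda_2-o(1)}{C^2}.\tag{16}$$

Each bound is uniform in the other buffer size, and the second includes $W=\infty$.

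*Step 3: a gradient estimate.* Take $U$ from Lemma 4(b) on $L\Omega$, with $\epsilon=L^{-3}$. At distance at least $2B$ from the boundary, convexity gives $|\partial_iU|\le\bar\ell/\rho$. Since $\Phi$ is convex and $J\succ0$, we have $\Phi(-\nabla U)\ge c\|\nabla U\|^2$ there.

Let $v_1=(2B,0)$ and $v_2=(0,2B)$. The remainder $U(s+a)-U(s)-\nabla U^\top a$ is nonnegative and convex in $a$, and $\mathcal A$ lies in the convex hull of $\pm v_1,\pm v_2$. The remainder is therefore at most the sum of its values at these four points. From $\mathcal TU\ge U$ and (6), almost everywhere in this region,

$$c\|\nabla U(s)\|^2\le\sum_i[U(s+v_i)-2U(s)+U(s-v_i)].\tag{17}$$

Let $\Omega_\varepsilon$ be the concentric copy of $\Omega$ scaled by $1-\varepsilon$. Take a cutoff $0\le\chi\le1$ that equals $1$ on $L\Omega_\varepsilon$, is supported in $L\Omega_{\varepsilon/2}$, and has Lipschitz constant $O(1/L)$. Put $I_L:=\int\chi^2\|\nabla U\|^2$. For large $L$, multiplying (17) by $\chi^2$ and shifting variables gives

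$$cI_L\le-\sum_i\int\!\!\int_0^1[\chi^2(s+v_i)-\chi^2(s)]\,v_i^\top\nabla U(s+tv_i)\,dt\,ds.$$

The bracket is at most $c'L^{-1}[\chi(s+tv_i)+L^{-1}]$ in absolute value. The domain has area $O(L^2)$, and $\nabla U$ is bounded. The Cauchy–Schwarz inequality thus gives $cI_L\le c'\sqrt{I_L}+c'$, so $I_L$ is bounded.

In two dimensions the Dirichlet integral is invariant under dilation. Hence $f_L(z):=U(Lz)$ has $\int_{\Omega_\varepsilon}\|\nabla f_L\|^2$ bounded uniformly in $L$.

*Step 4: achievability.* We smooth the subsolution, following a device of Krylov [15]. Convolve $f_L$ with a fixed smooth probability kernel of small support, and call the result $\tilde f_L$. By Step 3, its derivatives of orders one to three are bounded near $\Omega_{2\varepsilon}$, uniformly in $L$.

On $L\Omega_\varepsilon$ we have $\mathcal T=\mathcal T_0$. The operator $\mathcal T_0$ is concave and commutes with translations. So $\tilde U=\tilde f_L(\cdot/L)$ satisfies $\mathcal T_0\tilde U-\tilde U\ge\Delta_L-L^{-3}$ on $L\Omega_{2\varepsilon}$. Lemmas 3 and 5 give

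$$L^2\Delta_L\le\min_{\Omega_{2\varepsilon}}\mathcal L\tilde f_L+o(1)\le\frac{\Lambda(w_1,w_2)}{(1-2\varepsilon)^2}+o(1).$$

Together with Step 2, this shows $L^2\Delta_L\to\Lambda(w_1,w_2)$.

*Step 5: all aspect ratios.* Pass to a subsequence along which $W/C$ converges in $[0,\infty]$. If the limit is finite and positive, monotonicity, homogeneity and Step 4 give $\Delta\sim\Lambda$.

If $W/C\to\infty$ or $W=\infty$, then for every fixed $w$,

$$\limsup C^2\Delta\le\Lambda(w,1)\le\Lambda_2+c/w^2.$$

With (16), this gives $C^2\Delta\to\Lambda_2$, which proves (c). By (14), $C^2\Lambda(W,C)$ has the same limit. The case $W/C\to0$ is symmetric, so (a) follows. ∎

### 6.9. Proof of Proposition 1

Enumerate as $V_1,V_2,\dots$ the finite minima of affine functions with rational coefficients. Put

$$F_j(s,\xi):=\max_{a\in\mathcal A,\ s+a\in\mathcal S}[r(a)+V_j(s+a)]-V_j(s),\qquad R_j^\circ:=\min_{s\in\mathcal S}\mathbb EF_j(s,\xi).$$

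On each cell where $V_j$ is affine, $F_j$ is concave in $s$. The minimum is therefore attained in the finite set $\mathcal N_j$ of cell vertices. The $V_j$ uniformly approximate the concave function $\lambda^{*\top}s-U(s)$, with $U$ from Lemma 4(b). Hence $\sup_jR_j^\circ\ge R^*(W,C)$.

Let $j_i\to\infty$ so slowly that $\sum_{j\le j_i}|\mathcal N_j|(1+\|V_j\|_\infty)=o(i)$. At time $i^2$, estimate each $R_j^\circ$ with $j\le j_i$ from sample means on $\mathcal N_j$. Since $|F_j|\le R(\bar P)+2\|V_j\|_\infty$, the expected largest error tends to zero.

Until time $(i+1)^2$, use the maximizing action in $F_{\hat\jmath}$, where $\hat\jmath$ has the best estimate. By telescoping, the expected rate per slot in this epoch is at least

$$\mathbb ER^\circ_{\hat\jmath}-\frac{2\max_{j\le j_i}\|V_j\|_\infty}{2i+1}\ \ge\ R^*(W,C)-o(1).\qquad∎$$
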